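# Tight Limits on Reducing the Dimensionality of Linear Programming Problems with Generated Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far instance-specific projections can reduce a linear programming problem (LP) without losing its optimum, when the LP parameters have a probability density. Consider a generator of $K$-column projection matrices that is piecewise polynomial of degree $d$ and may also use $T$ analytic scalar functions of the instance. We prove that the largest achievable probability of recovering the optimum equals the probability that the optimal solution has fewer than $K+d+T$ nonzero entries. In particular, a ReLU network of any depth and width needs as many columns as plain variable selection. Satisfying $M$ equality constraints likewise requires $K+d+T>M$. For piecewise affine generators, the threshold persists under every fixed zero pattern of the constraint matrix, and it also governs approximation. On a small cube around any generic LP, generators with at most $\Lambda$ convex pieces along each coordinate line have best expected gap $\Theta(\Lambda^{-2})$ for every $K$ below the support size. Direct prediction of the solution attains the same rate.

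## 1. Introduction

An LP with many variables can be solved approximately by restricting its variables to a $K$-dimensional subspace and passing the smaller problem to any solver. The subspace can be random (Poirion et al., 2023; Akchen & Mišić, 2024) or learned from past instances (Sakaue & Oki, 2024). For heterogeneous LPs, Iwata & Sakaue (2025) train a neural network that reads an instance and outputs a projection matrix for it. They prove a generalization bound for ReLU networks and report better solutions than those obtained by direct prediction.

A generalization bound does not say how good the best network is. The ideal identified by Iwata & Sakaue is a small $K$ together with a subspace that contains the optimal solution. In principle one column suffices, namely the solution itself. A ReLU network cannot output that column exactly when the constraint matrix varies, since the solution is a rational function of the matrix. However, the solver performs further multiplications and divisions, so a few more columns might make up for this limitation. A related issue appears in their first footnote: they remove equality constraints by preprocessing, because generating a subspace that satisfies them is difficult.

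Simple examples suggest that the solver can help substantially. The system $x_1=1$, $x_{j+1}=tx_j$ has solution $(1,t,\dots,t^{s-1})$. This vector lies in the span of $\lceil s/(d+1)\rceil$ vectors of degree at most $d$ in $t$. Here the degree and the number of columns multiply, and an affine generator halves the dimension.

We show that when all LP parameters vary, the two resources only add. Each additional column, degree, or scalar nonlinearity accounts for exactly one more nonzero entry of the solution. The main step is a lower bound on the codimension of any variety of matrices that admits a low-degree kernel vector.

Our contributions, for LP parameters with a density, are the following: 1) We determine the optimal probability of exact recovery for every number of columns, degree, and number of scalar nonlinearities. 2) We obtain the same threshold for equality constraints. With fewer columns than equalities, a ReLU generator gives an infeasible projected LP almost surely. 3) We extend the recovery lower bound for ReLU generators to constraint matrices with any fixed zero pattern. 4) We show that, near a generic LP, extra columns do not improve the approximation rate of piecewise affine generators until the threshold is reached.

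## 2. Related Work

Generalization bounds are known for shared projections (Sakaue & Oki, 2024), generated projections (Iwata & Sakaue, 2025), and their extensions to quadratic programs (Nguyen & Nguyen, 2025; Iwata & Futami, 2025). The closest lower bound is due to Vu et al. (2026). They show that a Gaussian subspace of less than full dimension misses a unique nonzero optimum almost surely, and they quantify the loss. Their subspace is independent of the instance, whereas ours is chosen after seeing it. Ye et al. (2026) study exact recovery from low-dimensional representations of the cost vector over a fixed feasible region. We know of no earlier tight bound on the dimension of instance-specific projections with varying constraint matrices.

Expansions of the determinant into few products of polynomials are algebraically related (Lampert & Moshkovitz, 2025; Chen & Zhao, 2026). Those bounds do not apply here, because the solver supplies rational coefficients. Two of our steps, freezing a kernel vector at a point of maximal rank and differentiating a rank condition, come from work on bounded-rank matrix spaces and locally linearly dependent operators (Flanders, 1962; Brešar & Šemrl, 1999). Our extremal argument uses the Bargmann–Fock weight and compares curvatures at a maximum, in the manner of Ahlfors (1938).

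Counting affine pieces along lines is a standard source of lower bounds for ReLU networks (Telgarsky, 2016; Yarotsky, 2017). It does not suffice in our setting, since the solver makes the recovered solution nonlinear within each piece.

## 3. Preliminaries

An instance $\pi=(c,A,b)$, with $A\in\mathbb R^{M\times N}$, represents

$$
\text{maximize } c^\top x\quad\text{subject to}\quad Ax\le b,\qquad x_j\ge0\ \ (j\in J_+),
$$

where $J_+\subseteq\{1,\dots,N\}$ is fixed. This includes LPs with free variables and packing LPs. Write $\mathrm{opt}(\pi)$ for the optimal value. For $P\in\mathbb R^{N\times K}$, let $u(P,\pi)$ be the optimal value under the additional restriction $x\in\operatorname{Im}P$, with $u=-\infty$ if the restricted LP is infeasible.

We call $\pi$ *generic* if all square submatrices of $[A,\,b]$ and $[A^\top,\,c]$ are nonsingular. Almost every instance is generic. A generic instance with a finite optimum is primal and dual nondegenerate. It has a unique optimal solution $x^*$, at which exactly $N$ linearly independent constraints are active, all with positive multipliers. If $S$ is the support of $x^*$ and $R$ is the set of tight rows of $A$, then

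$$
|R|=|S|,\qquad x^*_S=A_{RS}^{-1}b_R, \tag{1}
$$

and $(R,S)$ is constant near $\pi$. Whenever the optimal solution is unique, $s(\pi)$ denotes its support size.

## 4. Proposed Construction

We first define the generators and construct those that attain our bounds.

### 4.1. Problem Formulation

A *generator* maps $\pi$ to $f(\pi)\in\mathbb R^{N\times K}$. Throughout, $K,d\ge1$ and $T\ge0$ are integers.

**Definition 4.1.** A generator has *type $(d,T)$* if its domain is covered, up to a null set, by countably many open sets, on each of which

$$
f(\pi)=F(\pi,g(\pi)). \tag{2}
$$

Here $g$ is a real-analytic map into $\mathbb R^T$, and $F$ is a polynomial matrix of degree at most $d$ in its first argument. Both may depend on the open set. We call the entries of $g$ *gates*.

Every network built from affine maps, ReLU, leaky or clipped ReLU, and average or max pooling has type $(1,0)$. This covers the networks in Theorem 5.1 of Iwata & Sakaue (2025). It also covers their equivariant model, Eqs. (3)–(6), with these activations. Each sigmoid unit, product of two scalars, or layer-normalization factor costs at most one gate.

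Our aim is to maximize the probability that $u(f(\pi),\pi)=\mathrm{opt}(\pi)$ over generators of a given type.

### 4.2. Model

Let $X$ be an $m\times(m+1)$ matrix whose square submatrices are all nonsingular, and let $v$ span its kernel. All entries of $v$ are nonzero. Put $r=\min\{d,m\}$, and let $\Delta$ be the minor on the first $r$ rows and the last $r$ columns.

For $j=1,\dots,m+1-r$, let $p_j$ be the vector annihilated by the first $r$ rows whose first $m+1-r$ entries are zero, except for $\Delta$ in position $j$. By Cramer's rule, the nonzero entries of $p_j$ are signed $r\times r$ minors, so they have degree at most $d$. Moreover,

$$
\Delta v=\sum_{j=1}^{m+1-r}v_jp_j .
$$

Let $T'=\min\{T,m-r\}$. Replace the first $T'+1$ vectors by the single vector $\sum_{j\le T'+1}(v_j/v_1)p_j$, which uses $T'$ rational gates. We obtain

$$
\max\{1,\ m+1-d-T\} \tag{3}
$$

columns whose span contains $v$.

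For a generic LP with a finite optimum, apply this to $X=[A_{RS},-b_R]$, whose kernel is spanned by $(x_S^*,1)$. Delete the last coordinate of each column, and pad with zero rows and columns. If $1\le s(\pi)<K+d+T$, this gives an $N\times K$ matrix whose image contains $x^*$. Output zero on all other instances, which is also exact when $s(\pi)=0$.

The pieces are semialgebraic, so the generator has type $(d,T)$. Since it uses the optimal basis, the construction establishes expressive power rather than a faster algorithm.

## 5. Theoretical Analysis

We show that the construction is optimal, and then study piecewise affine generators in more detail.

### 5.1. Exact Recovery

**Theorem 5.1.** *Suppose that $\pi$ has a Lebesgue density and a finite optimum almost surely. For every $K$-column generator $f$ of type $(d,T)$, almost surely,*

$$
u(f(\pi),\pi)=\mathrm{opt}(\pi)\quad\Longrightarrow\quad s(\pi)<K+d+T .
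$$

*Moreover, over these generators,*

$$
\max_f\ \Pr\big[u(f(\pi),\pi)=\mathrm{opt}(\pi)\big]=\Pr\big[s(\pi)<K+d+T\big].
$$

*Over ReLU networks of arbitrary depth and width, the supremum is $\Pr[s(\pi)\le K]$. It is approached by networks that select variables.*

For equality constraints, the same threshold decides feasibility.

**Theorem 5.2.** *Suppose that $N>M$ and $\pi=(c,A,b)$ has a density. If $K+d+T\le M$, then for every $K$-column generator $f$ of type $(d,T)$, almost surely $\operatorname{Im}f(\pi)$ contains no solution of $Ax=b$ and no nonzero solution of $Ax=0$. If $K+d+T>M$, then for each of the two systems there is a generator of this type whose image contains such a solution almost surely.*

Both theorems are proved in Appendices A.1 and A.2. Their lower bounds for type $(1,0)$ also hold when a column-wise softmax is applied to a piecewise affine output (Appendix A.3).

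The next result removes the requirement that $A$ be dense for type $(1,0)$.

**Theorem 5.3.** *Fix any set of entries of $A$ to be zero. Suppose that the remaining entries of $A$, together with $b$ and $c$, have a joint density. Let $f$ be a $K$-column generator of type $(1,0)$ on these parameters. Almost surely, if $\pi$ has a unique optimal solution and $u(f(\pi),\pi)=\mathrm{opt}(\pi)$, then $s(\pi)\le K$.*

The proof is in Appendix A.4.

### 5.2. Approximation Rate

Below the threshold, extra columns could still make the gap decrease much faster as the network grows. We show that they do not improve the rate.

Fix a generic instance $\pi_0$ with a finite optimum and $s=s(\pi_0)\ge2$. Let $\mathcal Q$ be a closed cube centered at $\pi_0$, of side at most one, in which all instances are generic and share $(R,S)$. A generator has *resolution at most $\Lambda$* if there are finitely many disjoint open convex sets such that:

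- they cover $\mathcal Q$ up to a null set;
- the generator is affine on each of them;
- every line parallel to a coordinate axis meets at most $\Lambda$ of them.

Let $\mathcal E_K(\Lambda)$ be the infimum of $\mathbb E[\mathrm{opt}(\pi)-u(f(\pi),\pi)]$ over these $K$-column generators, with $\pi$ uniform on $\mathcal Q$.

**Theorem 5.4.** *There are constants $c_1,c_2>0$, depending only on $\mathcal Q$, such that for all sufficiently large integers $\Lambda$,*

$$
c_1\Lambda^{-2}\le\mathcal E_K(\Lambda)\le c_2\Lambda^{-2}\qquad(1\le K<s).
$$

*The upper bound is attained by one continuous piecewise affine column that is itself a feasible solution. For $K\ge s$, we have $\mathcal E_K(1)=0$.*

The proof is in Appendix A.5.

Consider a fully connected ReLU network with $L$ hidden layers of width at most $H$ and a clipped ReLU output. Its activation regions are convex. On an interval where the preceding layers are affine, each hidden unit switches at most once and each output unit at most twice. Its resolution is therefore at most $(2NK+1)(H+1)^L$. For every $K<s$, an expected gap of $\varepsilon$ on $\mathcal Q$ thus requires

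$$
L\log(H+1)\ge\tfrac12\log(1/\varepsilon)-O_{\mathcal Q}(1).
$$

## 6. Examples

**Free variables.** If $J_+=\emptyset$, a generic instance with a finite optimum has $s(\pi)=N$. Under the assumptions of Theorem 5.1, a ReLU generator that removes even one dimension is suboptimal almost surely. Halving the dimension without gates requires degree greater than $N/2$.

**Packing.** Take $M=N$, $A=I$, and $b=c=\mathbf 1$, and add independent uniform noise from $[0,1/(4N)]$ to every parameter. The vectors $A^{-1}b$ and $A^{-\top}c$ are within $1/3$ of $\mathbf 1$ in the maximum norm. Both are positive, so $s(\pi)=N$. These LPs are nearly identical and share their optimal basis, yet exact ReLU generation requires $K=N$. By Theorem 5.3, the same holds for constraints $0\le x_j$ and $a_jx_j\le b_j$, with positive $(a,b,c)$ having a density.

**Equalities.** Maximize $c^\top x$ subject to $Ax=0$ and $-1\le x_j\le1$, where $N>M$ and $(c,A)$ is standard Gaussian. The optimum is positive almost surely. By Theorem 5.2, every ReLU generator with $K<M$ has objective ratio zero almost surely. Section 4.2 gives a positive ratio with a linear generator and $K=M$, while an independent Gaussian projection gives one with $K=M+1$. Learning saves exactly one column in obtaining a positive ratio.

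**A fixed matrix.** If only $b$ and $c$ vary, (1) is linear on each basis region, and one column of type $(1,0)$ suffices. Variation of $A$ is therefore essential. In particular, our theorems do not cover flow problems whose matrices range over a finite set.

## 7. Conclusion

For LP parameters with a density, we showed that columns, degree, and gates are interchangeable one for one in exact recovery. For piecewise affine generators near a generic LP, the approximation rate is the same at every dimension below the support size.

The constants in Theorem 5.4 depend on the instance family, so the theorem allows substantial constant-factor gains from extra columns. The implementation of Iwata & Sakaue (2025) also applies layer normalization within its equivariant layers. Normalizing every embedding uses so many gates that Theorem 5.1 gives no restriction. Lower bounds for that variant, and approximation rates for $d>1$, remain open.

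## A. Proofs

We use the following standard facts. See Chirka (1989) for (F2) and (F3), and Yomdin & Comte (2004, Chapter 5) for (F4).

- **(F1)** A real-analytic function on a connected open set that vanishes on a set of positive measure is identically zero.
- **(F2)** Imposing $k$ holomorphic equations lowers the local dimension of a complex analytic set by at most $k$ at each remaining point. For algebraic sets, analytic and algebraic dimension agree.
- **(F3)** Through each point where a complex analytic set has positive dimension, there is a nonconstant holomorphic curve in the set.
- **(F4)** For $0<\theta\le1$, the part of a semialgebraic set of dimension at most $k$ in a fixed ball can be covered by $C\theta^{-k}$ balls of radius $\theta$. The constant depends only on the radius, the ambient dimension, and the number and degrees of the defining polynomials.

Norms are Euclidean for vectors and Frobenius for matrices. The conjugate transpose is denoted by $\dagger$.

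### A.1. Degree and Codimension

**Lemma A.1.** *Let $d\ge1$, and let $q$ be a polynomial map of degree at most $d$ from the space of triples $(A,b,z)\in\mathbb C^{m\times N}\times\mathbb C^m\times\mathbb C^p$ to $\mathbb C^N$. Let $V$ be a nonempty irreducible subvariety of codimension $\kappa$.*

*(a) If $Aq=b$ on $V$, then $\kappa\ge m-d+1$.*

*(b) If $Aq=0$ on $V$ and $q$ is not identically zero on $V$, then $\kappa\ge m-d$.*

*Proof.* We may assume $\kappa<m$.

*Homogenization.* Let $\hat V$ be the Zariski closure of $\{(\tau\pi,\tau):\pi\in V,\ \tau\in\mathbb C\}$. It is an irreducible cone of codimension $\kappa$. Let $\hat q(\pi,\tau)=\tau^dq(\pi/\tau)$. With a constant $\gamma>0$ chosen below, define

$$
\begin{aligned}
\text{(a)}\quad&X=[A,\,-b/\gamma],&h&=(\hat q,\ \gamma\tau^d),&w&=(z,\tau);\\
\text{(b)}\quad&X=A,&h&=\hat q,&w&=(b,z,\tau).
\end{aligned}
$$

In both cases $(X,w)$ are linear coordinates, and $h$ is homogeneous of degree $d$. On $\hat V$, we have $Xh=0$, and $h$ is not identically zero.

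*An extremal point.* The function

$$
\Phi(X,w)=\|h(X,w)\|^2\exp\big(-\|X\|^2-\|w\|^2\big)
$$

tends to zero at infinity. It therefore attains a positive maximum on $\hat V$, say at $(X_0,w_0)$. Along the ray through this point, $\Phi$ is proportional to $t^{2d}\exp(-t^2(\|X_0\|^2+\|w_0\|^2))$. Stationarity at $t=1$ gives

$$
\|X_0\|^2+\|w_0\|^2=d. \tag{4}
$$

Let $A_0,b_0,\tau_0$ be the corresponding original coordinates. In case (a), $\Phi$ is bounded on $\{b=0,\tau=0\}$ independently of $\gamma$. At any fixed point $(\pi,1)$ with $\pi\in V$, it tends to infinity with $\gamma$. We choose $\gamma$ large enough that $(b_0,\tau_0)\ne0$.

Set $Y=X_0$, except in case (a) with $\tau_0=0$, where we set $Y=[A_0,0]$. In that exceptional case, the last coordinate of $h(X,w_0)$ vanishes. Thus in all cases

$$
X_0h(X,w_0)=Yh(X,w_0)\quad\text{for every }X. \tag{5}
$$

By (4), $\|Y\|^2<d$ in case (a), and $\|Y\|^2\le d$ in case (b). It remains to prove $\|Y\|^2\ge m-\kappa$.

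*A rank-one perturbation.* Put $x=h(X_0,w_0)/\|h(X_0,w_0)\|$, so that $X_0x=0$. Let $U\subseteq\mathbb C^m$ be spanned by orthonormal eigenvectors for the $\kappa+1$ smallest eigenvalues of $YY^\dagger$. Let $\sigma^2$ be the largest of these eigenvalues, with $\sigma\ge0$. Then

$$
\|Y\|^2\ge(m-\kappa)\sigma^2,\qquad \|Y^\dagger a\|\le\sigma\|a\|\quad(a\in U). \tag{6}
$$

The affine space $\{(X_0+ax^\dagger,w_0):a\in U\}$ has dimension $\kappa+1$. By (F2), its intersection with $\hat V$ has positive dimension at $(X_0,w_0)$. By (F3), there is a holomorphic curve

$$
a(t)=t^ka_k+O(t^{k+1})\in U,\qquad k\ge1,\quad a_k\ne0,
$$

with $(X_0+a(t)x^\dagger,w_0)\in\hat V$. Rescale $t$ so that $\|a_k\|=1$, and expand

$$
\xi(t)=\frac{h(X_0+a(t)x^\dagger,w_0)}{\|h(X_0,w_0)\|}=x+\sum_{j\ge1}\xi_jt^j .
$$

By (5), the identity $Xh=0$ becomes $Y\xi(t)+a(t)x^\dagger\xi(t)=0$. Its coefficient of $t^k$ gives $Y\xi_k=-a_k$. Hence

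$$
1=|a_k^\dagger Y\xi_k|\le\sigma\|\xi_k\|. \tag{7}
$$

Since $X_0x=0$, we have $\|X_0+ax^\dagger\|^2=\|X_0\|^2+\|a\|^2$. Maximality of $\Phi$ therefore implies $\|\xi(t)\|^2\le\exp(\|a(t)\|^2)$. Averaging over $|t|=r$ and using Parseval's identity yields

$$
1+\|\xi_k\|^2r^{2k}\le1+r^{2k}+O(r^{2k+1}).
$$

Thus $\|\xi_k\|\le1$. Now (7) gives $\sigma\ge1$, and (6) gives $\|Y\|^2\ge m-\kappa$. ∎

### A.2. Proofs of Theorems 5.1 and 5.2

**Proposition A.2.** *Let $P=F(\pi,g(\pi))$ be an $N\times K$ matrix as in (2), defined on an open set of real triples $\pi=(A,b,z)$, where $A$ has $m$ rows. Suppose that one of the following holds throughout a set $E$ of positive measure:*

*(a) $APy=b$ for some $y$;*

*(b) $APy=0$ and $Py\ne0$ for some $y$.*

*Then $m<K+d+T$.*

*Proof.* Pass to a connected component that meets $E$ in positive measure. Let $\rho$ be the maximal rank of $AP$ there. By (F1), this rank is attained at some $\pi_0\in E$. Choose $\rho$ linearly independent rows of $AP$ at $\pi_0$, indexed by $I$, and let $y_0$ satisfy the hypothesis at $\pi_0$.

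In case (a), $\rho\le K$, and all minors of order $\rho+1$ of $[AP,b]$ vanish on $E$, hence identically. In case (b), $\rho\le K-1$ because $y_0\ne0$, and all minors of order $\rho+1$ of $AP$ vanish identically.

Extend $g$ holomorphically to a small complex neighborhood of $\pi_0$. These identities persist there, and the chosen rows stay independent. Every row of $[AP,b]$ in case (a), or of $AP$ in case (b), is therefore a linear combination of the rows in $I$.

Define $q(\pi)=F(\pi,g(\pi_0))y_0$, a polynomial map of degree at most $d$. In case (a), the $\rho+T$ holomorphic equations

$$
g(\pi)=g(\pi_0),\qquad (Aq(\pi)-b)_I=0
$$

hold at $\pi_0$ and imply $Aq=b$ near $\pi_0$. By (F2), the algebraic set $\{Aq=b\}$ has an irreducible component through $\pi_0$ of codimension at most $K+T$. Lemma A.1(a) gives $K+T\ge m-d+1$.

In case (b), the same argument gives a component of $\{Aq=0\}$ through $\pi_0$ of codimension at most $K-1+T$. Since $q(\pi_0)\ne0$, Lemma A.1(b) gives $K-1+T\ge m-d$. ∎

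*Proof of Theorem 5.2.* The negative statement follows by applying Proposition A.2 to each of the countably many pieces. For the positive statement, let $A^{(j)}$ consist of the first $j$ columns of $A$. Apply Section 4.2 with $X=[A^{(M)},-b]$ for $Ax=b$, deleting the last coordinate, and with $X=A^{(M+1)}$ for $Ax=0$. By (3), $K$ columns suffice. ∎

*Proof of Theorem 5.1.* Suppose that exact recovery and $s(\pi)\ge K+d+T$ occur together with positive probability. They then occur on a set of positive measure within one piece of $f$, with one pair $(R,S)$. On this set, uniqueness gives $x^*\in\operatorname{Im}f(\pi)$, so $A_Rf(\pi)y=b_R$ is solvable. This contradicts Proposition A.2(a), with $m=|R|$ and the remaining parameters collected in $z$. Section 4.2 attains the resulting bound.

It remains to approach the bound with ReLU networks. For each $S$ with $|S|\le K$, choose a compact set $\mathcal C_S$ of generic instances with optimal support $S$. For any $\eta>0$, we can make their total probability at least $\Pr[s(\pi)\le K]-\eta$. Discard empty sets. Choose $r>0$ so that the remaining sets are more than $3r$ apart in the maximum norm, and take a finite $r$-net $\mathcal N_S\subseteq\mathcal C_S$.

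Let $E_S$ be the matrix that selects the variables in $S$, padded with zero columns. Define

$$
f(\pi)=\sum_S E_S\,\min\Big\{1,\ \max\big\{0,\ 2-\operatorname{dist}_\infty(\pi,\mathcal N_S)/r\big\}\Big\}.
$$

This uses finitely many affine maps, maxima, and minima, so it is a ReLU network. It equals $E_S$ on $\mathcal C_S$. ∎

### A.3. Softmax Outputs

Rescaling columns does not change their span. On one piece, we may therefore replace a column-wise softmax by $P_{jk}=\exp(\ell_{jk}(\pi))$, with each $\ell_{jk}$ affine. Suppose that $P$ satisfies hypothesis (a) or (b) of Proposition A.2, and choose $\rho$ and $\pi_0$ as in its proof.

The minors considered there are finite sums $\sum_\alpha p_\alpha(\pi)\exp(\alpha^\top(\pi-\pi_0))$, with polynomial $p_\alpha$. Exponentials with distinct $\alpha$ are linearly independent over the polynomials. Replacing each exponential by $1$ thus preserves identical vanishing. This substitution replaces $P$ by the constant matrix $P_0=P(\pi_0)$.

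In case (a), both $AP_0$ and $[AP_0,b]$ consequently have rank $\rho$ near $\pi_0$. In case (b), $\operatorname{rank}AP_0\le\rho<\operatorname{rank}P_0$. Hence $P_0$ satisfies the same hypothesis on an open set. Proposition A.2 with $(d,T)=(1,0)$ gives $m\le K$, and both lower bounds follow as before.

### A.4. Proof of Theorem 5.3

A unique optimal solution is a vertex. If $S$ is its support, there is therefore a set $R$ of tight rows for which (1) holds.

Suppose that the theorem fails. Fix one affine piece and one pair $(R,S)$, with $s=|S|>K$, on which it fails with positive measure. By Fubini's theorem, we may also fix all parameters other than $B=A_{RS}$ and $\beta=b_R$. Keeping the rows in $S$ gives an affine $s\times K$ matrix $P(B,\beta)$ whose image contains $x=B^{-1}\beta$ on a set of positive measure. Call an entry of $B$ *free* if it is not fixed to zero.

Choose a minimal set $J$ of rows of $P$ that is linearly dependent over the rational functions, and let $t=|J|$. These rows have generic rank $t-1$. Keep $t-1$ columns attaining this rank, obtaining a $t\times(t-1)$ affine matrix $\bar P$. The rational function $\det[\bar P,x_J]$ vanishes on a set of positive measure, so it is zero.

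On a nonempty open set, we consequently have smooth rational functions $y\in\mathbb R^{t-1}$ and $\mu\in\mathbb R^s$ satisfying

$$
x_J=\bar Py,\qquad \mu_J^\top\bar P=0,\qquad \operatorname{supp}\mu=J .
$$

The last condition uses the minimality of $J$. Normalize one entry of $\mu$ to $1$, so that $(\mu,y)$ takes values in an affine space of dimension $2t-2$.

Put $\lambda=B^{-\top}\mu$. Differentiating $x_J=\bar Py$ and multiplying by $\mu_J^\top$ gives

$$
\lambda_i=\mu_J^\top\frac{\partial\bar P}{\partial\beta_i}y,\qquad
\lambda_ix_j=-\mu_J^\top\frac{\partial\bar P}{\partial B_{ij}}y\quad(B_{ij}\text{ free}). \tag{8}
$$

All the partial derivatives of $\bar P$ are constant matrices.

Fix a point of the open set. For each $j\in J$, we have $\mu_j=\sum_iB_{ij}\lambda_i\ne0$. There is therefore an index $i(j)$ such that $B_{i(j),j}$ is free and $\lambda_{i(j)}\ne0$. Use $x$ and the free entries of $B$ as local coordinates, with $\beta=Bx$. Vary only the $2t$ coordinates $x_j$ and $B_{i(j),j}$ for $j\in J$.

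These coordinates can be recovered smoothly from $(\mu,y)$. Indeed, (8) gives first $\lambda$ and then $x_J$, after which $\mu_j=\sum_iB_{ij}\lambda_i$ gives $B_{i(j),j}$. We have obtained a smooth map from an open subset of $\mathbb R^{2t}$ to $\mathbb R^{2t-2}$ with a smooth left inverse. This contradicts the chain rule. ∎

### A.5. Proof of Theorem 5.4

We make the preceding dimension count quantitative. Write $B=A_{RS}$, $\beta=b_R$, and $x=B^{-1}\beta$. Below, $C$ denotes positive constants that depend only on $\mathcal Q$. In particular, they do not depend on the coefficients of the generator.

**Lemma A.3.** *There is $\eta>0$, depending only on $\mathcal Q$, with the following property. Let $\mathcal Q'$ be a cube of side $\delta\le1$ contained in the projection of $\mathcal Q$ to the coordinates $(B,\beta)$. For every affine $s\times K$ matrix $P(B,\beta)$ with $K<s$,*

$$
\operatorname{dist}(x,\operatorname{Im}P)\ge\eta\delta^2
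$$

*on at least half of $\mathcal Q'$.*

*Proof.* Delete generically dependent columns and add constant ones, so that $P$ has $s-1$ columns and generic rank $s-1$. Outside a null set, this only enlarges the image. Let $\mu$ be the unit normal to the image given by the normalized cofactors. Wherever $P$ has full rank, there are smooth $y$ and $e$ with

$$
x=Py+e\mu,\qquad |e|=\operatorname{dist}(x,\operatorname{Im}P).
$$

Put $\lambda=B^{-\top}\mu$, so that $1/C\le\|\lambda\|\le C$. Since $\mu^\top P=0$ and $\mu^\top\mathrm d\mu=0$, differentiation gives

$$
\frac{\partial e}{\partial\beta_i}=\lambda_i-\mu^\top P_iy,\qquad
\frac{\partial e}{\partial B_{ij}}=-\lambda_ix_j-\mu^\top P_{ij}y. \tag{9}
$$

Here $P_i=\partial P/\partial\beta_i$ and $P_{ij}=\partial P/\partial B_{ij}$ are constant. For a small $\theta>0$, we bound the relative volume of $\{|e|\le\theta^2\delta^2\}$ in two parts.

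*Large derivatives.* On almost every coordinate line, $e^2=\det[P,x]^2/\det(P^\top P)$ is a rational function of degree at most $C$. Thus $|e|$ has at most $C$ intervals of monotonicity. The integral of the absolute derivative of $e$ over $\{|e|\le\theta^2\delta^2\}$ on this line is at most $C\theta^2\delta^2$. The part where that derivative also exceeds $\theta\delta$ in absolute value has length at most $C\theta\delta$. Summing over coordinates, these parts have relative volume at most $C\theta$.

*Small derivatives.* Let $E$ be the set where all partial derivatives of $e$ have absolute value at most $\theta\delta$. On $E$, (9) shows that $\Psi=(\mu,\lambda,\lambda x^\top)$ is within $C\theta\delta$ of

$$
\Sigma=\Big\{\big(\nu,\ (\nu^\top P_iv)_i,\ (-\nu^\top P_{ij}v)_{ij}\big):\ \|\nu\|=1,\ v\in\mathbb R^{s-1}\Big\}.
$$

This set is semialgebraic and has dimension at most $2s-2$.

Let $B_0$ and $x_0$ be the values at the center of $\mathcal Q'$. For $\omega\ne0$, define

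$$
G(\nu,\omega,Z)=\left(\omega,\ \frac{\nu-B_0^\top\omega}{\delta},\ \frac{Z^\top\omega/\|\omega\|^2-x_0}{\delta}\right).
$$

The map $G$ is $C/\delta$-Lipschitz on a ball of radius $1/C$ around each value of $\Psi$. Moreover,

$$
G(\Psi)=\left(\lambda,\ \frac{(B-B_0)^\top\lambda}{\delta},\ \frac{x-x_0}{\delta}\right)
$$

has norm at most $C$. For small $\theta$, its values on $E$ therefore lie within $C\theta$ of $G(\Sigma\cap\{\omega\ne0\})$.

This last set has dimension at most $2s-2$. By the Tarski–Seidenberg theorem, the number and degrees of its defining polynomials are bounded in terms of $s$. By (F4), $G(\Psi(E))$ can be covered by $C\theta^{-(2s-2)}$ balls of radius $C\theta$. After doubling the radii, we may take their centers in $G(\Psi(E))$.

A point mapped into the ball with center $(\lambda',w',v')$ satisfies

$$
\left\|\frac{(B-B_0)^\top\lambda'}{\delta}-w'\right\|\le C\theta,\qquad
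\|\beta-B(x_0+\delta v')\|\le C\theta\delta .
$$

Since $\|\lambda'\|\ge1/C$, the first condition confines each of the $s$ columns of $B$ to a slab of relative volume at most $C\theta$. Given $B$, the second confines $\beta$ to relative volume at most $C\theta^s$. Each ball thus accounts for relative volume at most $C\theta^{2s}$, and $E$ has relative volume at most $C\theta^2$.

Choose $\theta$ so that $C\theta+C\theta^2\le1/2$, and set $\eta=\theta^2$. ∎

*Lower bound.* Let $n$ and $\ell$ be the dimension and side length of $\mathcal Q$, and put $r=\ell/(4n\Lambda)$. Call a point *deep* if its $2n$ translates by $\pm r$ along the coordinate axes lie in its own convex piece.

On almost every coordinate line, the points that violate the condition for that direction have length at most $2r\Lambda$. Hence at least half of $\mathcal Q$ is deep. By convexity, the piece containing a deep point contains the $\ell_1$-ball of radius $r$ around it. Divide $\mathcal Q$ into cubes of side $\delta=r/n$. Every cube containing a deep point lies in one piece, so $f$ is affine on at least half of the cubes.

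For a feasible point $x'$, the gap $\mathrm{opt}(\pi)-c^\top x'$ is the sum of the slacks of the $N$ active constraints, weighted by their optimal multipliers. These constraints are independent and the multipliers are positive. Compactness of $\mathcal Q$ therefore makes the gap at least $\|x'-x^*\|/C$. Consequently,

$$
\mathrm{opt}(\pi)-u(f(\pi),\pi)\ge\frac1C\operatorname{dist}\big(x_S^*,\operatorname{Im}f(\pi)_S\big),
$$

where $f(\pi)_S$ consists of the rows in $S$. On each cube where $f$ is affine, fix the coordinates other than $(B,\beta)$ and apply Lemma A.3. By Fubini's theorem, the gap is at least $\eta\delta^2/C$ on a quarter of $\mathcal Q$. Since $\delta=\ell/(4n^2\Lambda)$, this proves the lower bound.

*Upper bound.* Let $z(\pi)$ be supported on $S$, with $z_S=B^{-1}\mathbf 1$. Divide $\mathcal Q$ into cubes of side $\delta$, and triangulate each into $n!$ simplices by ordering its local coordinates. Let $\hat x$ be the piecewise affine interpolant of $x^*-\alpha\delta^2z$, where $\alpha>0$ is a constant.

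If $\alpha\delta^2\le1$, the interpolated function has second derivatives bounded independently of $\alpha$. The interpolation error is then at most $C\delta^2$, and

$$
A_R\hat x\le b_R-(\alpha-C)\delta^2\mathbf 1 .
$$

Fix $\alpha\ge C$. The vector $\hat x$ vanishes outside $S$, and the constraints inactive at $x^*$ have slack bounded away from zero on $\mathcal Q$. For small $\delta$, the vector $\hat x$ is therefore feasible and has gap $O(\delta^2)$. Its resolution is $O(1/\delta)$. Choosing $\delta$ of order $1/\Lambda$ and padding with zero columns proves the upper bound.

Finally, for $K\ge s$, the constant matrix that selects the variables in $S$ is exact throughout $\mathcal Q$. ∎
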